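# A NOTE ON THE AUGMENTED HESSIAN: A SHORT PROOF OF THE ANSTREICHER–WRIGHT THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $H$ is a real symmetric matrix and that the columns of $Z$ are a basis for the null space of a matrix $A$. For positive semidefinite $Z^THZ$, Anstreicher and Wright showed that $H+\rho A^TA$ is positive semidefinite for all large $\rho$ exactly when $Z^THZ$ and $Z^TH^2Z$ have the same null space. We prove their theorem in full, including the classical definite case, from one linear system and one identity. The null-space condition makes the system consistent, and any solution splits the augmented quadratic form into two terms whose signs can be read off. The proof needs no eigendecomposition, pseudoinverse, criterion for partitioned matrices, or compactness argument. When $A$ has full row rank and some $\rho$ gives semidefiniteness, the identity also yields the least such $\rho$.

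**Key words.** augmented Hessian, reduced Hessian, Finsler's lemma, conjugate directions

**AMS subject classifications.** 15A63, 65K05, 90C20

## 1. Introduction.

An augmented Lagrangian method uses a quadratic penalty to remove negative curvature in directions that leave the constraints. If $H$ is the Hessian of the Lagrangian and $A$ the constraint Jacobian, the penalty turns $H$ into the *augmented Hessian* $H+\rho A^TA$. It has no effect on the *reduced Hessian* $Z^THZ$, where the columns of $Z$ are a basis for the null space $\mathcal N(A)$. The basic result on finite penalties goes back to Finsler [7]; see also Debreu [6].

THEOREM 1.1. *Suppose that $H$ is symmetric of order $n$ and that $A$ is $m\times n$ with rank $m<n$. Then $H+\rho A^TA$ is positive definite for all sufficiently large $\rho$ if and only if $Z^THZ$ is positive definite.*

Anstreicher and Wright [3, Theorem 4.2] settled the case of a singular, positive semidefinite reduced Hessian. There a finite penalty gives a positive semidefinite matrix if and only if $\mathcal N(Z^THZ)=\mathcal N(Z^TH^2Z)$. Their theorem, which includes Theorem 1.1, is restated below as Theorem 4.2.

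This note gives a simpler proof. For $A$ of full row rank, we read the null-space condition as the consistency test for the linear equations

$$AY=I,\qquad Z^THY=0.$$

Once $Y$ is available, the definite and semidefinite cases follow together by expanding a quadratic form. The whole proof is in sections 4.1 and 4.2. The later sections contain only consequences and an example.

## 2. Related work and applications.

The proof in [3] diagonalizes $Z^THZ$ and applies two congruences to reach a $3\times3$ block matrix. It then invokes Albert's pseudoinverse criterion for semidefiniteness [1] and bounds a generalized Schur complement by matrix inequalities. A zero reduced Hessian is a separate case, and the definite case uses a second block criterion. None of these steps occurs below. For necessity of the null-space condition, we keep the short alternative argument given in [3, section 4.2].

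The shortest other route known to us is to discard $\mathcal N(H)\cap\mathcal N(A)$, check that the remaining reduced Hessian is positive definite, and apply Theorem 1.1. This leaves the main work to Theorem 1.1, which is part of the statement to be proved and is usually established by compactness or by estimating cross terms. Our argument needs neither the reduction nor a prior proof of the definite case, and it has no cross terms to estimate.

Meijer et al. [11], motivated by linear matrix inequalities in control, give a non-strict Finsler lemma that covers general pairs of symmetric matrices. Han [8] extends the Finsler–Debreu lemma to study the index and nullity of critical points of augmented Lagrangians. Wang and Xia [12] express the smallest eigenvalue of $Z^THZ$, for orthonormal $Z$, as the supremum over $\rho$ of the smallest eigenvalue of the augmented Hessian. We did not have the full texts of these three papers, so our step-by-step comparison is limited to the two routes above.

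Splitting a space into $H$-conjugate parts is an old idea; see Han and Mangasarian [9] and Maddocks [10]. In operator theory it appears as *complementability* and underlies generalized Schur complements [2, 4, 5]. Lemma 4.1 is a finite-dimensional instance, and the matrix $Y^THY$ in it is a Schur complement in suitable coordinates. We claim no novelty for these notions. The simplification comes from obtaining the splitting directly from the null-space condition, normalized so that the penalty becomes $\rho I$.

## 3. Notation and background.

All matrices are real, and $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm. For symmetric $K$, we write $K\succeq0$ and $K\succ0$ for positive semidefiniteness and definiteness, and $\lambda_{\min}(K)$ for the smallest eigenvalue. The columns of $Z$ are always a basis for $\mathcal N(A)$. Thus $Z^THZ\succeq0$ means that $z^THz\ge0$ whenever $Az=0$, and $Z^THZ\succ0$ means that the inequality is strict for $z\ne0$.

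We use the consistency test of Gaussian elimination.

*Result 1.* The system $MY=C$ has a solution if and only if $v^TM=0$ implies $v^TC=0$.

## 4. A direct proof of the characterization.

The first example of [3] shows what can go wrong. Take

$$H=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad A=\begin{pmatrix}1&1\end{pmatrix},\qquad Z=\begin{pmatrix}1\\-1\end{pmatrix}.$$

Here $Z^THZ=0$, but the augmented Hessian has determinant $-1$ for every $\rho$. Also $Z^TH=A$, so the equations $AY=1$ and $Z^THY=0$ contradict each other. When $A$ has full row rank and $Z^THZ\succeq0$, such an inconsistency turns out to be the only obstruction.

### 4.1. Preliminaries.

Since $y^TZ^TH^2Zy=\|HZy\|^2$, we have $\mathcal N(Z^TH^2Z)=\mathcal N(HZ)\subseteq\mathcal N(Z^THZ)$. The condition $\mathcal N(Z^THZ)=\mathcal N(Z^TH^2Z)$ therefore says that

$$Z^THZy=0\quad\Longrightarrow\quad HZy=0. \tag{4.1}$$

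This holds trivially when $Z^THZ$ is nonsingular.

LEMMA 4.1. *Suppose that $H$ is symmetric, $A$ has full row rank, and (4.1) holds. Then there is a matrix $Y$ with*

$$AY=I,\qquad Z^THY=0. \tag{4.2}$$

*For any such $Y$ and all $x$ and $\rho$, the vector $z=x-YAx$ lies in $\mathcal N(A)$, and*

$$x^T(H+\rho A^TA)x\;=\;z^THz\;+\;(Ax)^T(Y^THY+\rho I)(Ax). \tag{4.3}$$

*Proof.* By Result 1, (4.2) is solvable if $u^TA+y^TZ^TH=0$ forces $u=0$. Multiplying this relation on the right by $Z$ gives $Z^THZy=0$, so $HZy=0$ by (4.1). Hence $u^TA=0$, and $u=0$.

Now $AY=I$ gives $Az=0$, and then $Z^THY=0$ gives $z^THY=0$. Substituting $x=z+YAx$ into $x^THx$ thus produces no cross term, and adding $\rho\|Ax\|^2$ gives (4.3). □

### 4.2. The main theorem.

THEOREM 4.2 (Anstreicher and Wright [3]). *Suppose that $H$ is symmetric of order $n$, that $A$ is $m\times n$ with rank $m<n$, and that the columns of $Z$ are a basis for $\mathcal N(A)$.*

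(a) *Assume that $Z^THZ$ is positive semidefinite and singular. Then $\mathcal N(Z^THZ)=\mathcal N(Z^TH^2Z)$ if and only if there is a finite $\bar\rho\ge0$ with $H+\rho A^TA\succeq0$ for every $\rho\ge\bar\rho$. When these conditions hold, $H+\rho A^TA$ is singular for every $\rho$.*

(b) *We have $Z^THZ\succ0$ if and only if there is a finite $\bar\rho\ge0$ with $H+\rho A^TA\succ0$ for every $\rho>\bar\rho$.*

*Proof.* For the forward implication of either part, we have $Z^THZ\succeq0$ and (4.1). Take $Y$ from Lemma 4.1 and put $\bar\rho=\|Y^THY\|$. For $\rho\ge\bar\rho$, both terms on the right of (4.3) are nonnegative. If $Z^THZ\succ0$ and $\rho>\bar\rho$, they both vanish only when $z=0$ and $Ax=0$, that is, when $x=0$.

For the converses, write $L=H+\rho A^TA$, so that $LZ=HZ$. If $L\succ0$, then $Z^THZ=Z^TLZ\succ0$. If $L\succeq0$ and $Z^THZy=0$, then $x^TLx$ attains its minimum value zero at $x=Zy$. Its gradient there, $2LZy=2HZy$, must vanish, which proves (4.1).

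Finally, under the conditions in (a), choose $y\ne0$ with $Z^THZy=0$. Then $Zy\ne0$ and $LZy=HZy=0$ for every $\rho$, so $L$ is singular. □

It is noted in [3] that the rows of $A$ need not be independent. Our proof covers that case if $AY=I$ is replaced by $AY=P$, where $P$ is the orthogonal projector onto the range of $A$. Indeed, $u^TA=0$ implies $u^TP=0$, so the system is still consistent, and $Az=Ax-PAx=0$. Identity (4.3) and the proof of the theorem are unchanged.

### 4.3. A special case.

If $H$ is nonsingular, then $HZy=0$ only for $y=0$, so (4.1) holds exactly when $Z^THZ$ is nonsingular. For such an $H$, a singular positive semidefinite reduced Hessian therefore rules out $H+\rho A^TA\succeq0$ for every $\rho$. This recovers [3, Corollary 4.3(a)].

### 4.4. An example.

Take

$$H=\begin{pmatrix}1&0&2\\0&0&0\\2&0&1\end{pmatrix},\qquad A=\begin{pmatrix}0&0&1\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\0&1\\0&0\end{pmatrix}.$$

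The reduced Hessian is $\operatorname{diag}(1,0)$, and (4.1) holds. One solution of (4.2) is $Y=(-2,0,1)^T$, for which $Y^THY=-3$. Identity (4.3) becomes

$$x^T(H+\rho A^TA)x=(x_1+2x_3)^2+(\rho-3)x_3^2.$$

The augmented Hessian is thus positive semidefinite exactly for $\rho\ge3$. The sufficient bound in [3, (4.11)] is $\rho\ge6$.

### 4.5. A threshold property.

The exactness seen in the example holds generally. The following threshold is also implicit in the Schur complement [3, (4.9)], before that matrix is estimated.

COROLLARY 4.3. *Suppose that $H$ is symmetric, $A$ has full row rank, $Z^THZ\succeq0$, and (4.1) holds. For any solution $Y$ of (4.2),*

$$H+\rho A^TA\succeq0\quad\Longleftrightarrow\quad\rho\ge-\lambda_{\min}(Y^THY).$$

*Proof.* If $Y^THY+\rho I\succeq0$, both terms in (4.3) are nonnegative. Conversely, for any $b$, the choice $x=Yb$ gives $Ax=b$ and $z=0$. Hence $H+\rho A^TA\succeq0$ implies $b^T(Y^THY+\rho I)b\ge0$ for all $b$. □

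## 5. Relationship to optimality conditions.

The examples in [3, section 5] show that solvability of a single equality-constrained quadratic program neither implies nor follows from the existence of a positive semidefinite augmented Hessian. An equivalence does hold if the linear term is dropped and all right-hand sides are considered. It also explains the matrix $Y$.

COROLLARY 5.1. *Suppose that $H$ is symmetric, $A$ has full row rank, and $Z^THZ\succeq0$. Then $H+\rho A^TA\succeq0$ for some $\rho$ if and only if the problem*

$$\text{minimize }\ \tfrac12x^THx\quad\text{subject to }\ Ax=b \tag{5.1}$$

*has a minimizer for every $b$. In that case $Yb$ is a minimizer, for any solution $Y$ of (4.2).*

*Proof.* By the proof of Theorem 4.2, a suitable $\rho$ exists exactly when (4.1) holds. If it holds, (4.3) with $\rho=0$ gives $x^THx\ge(Yb)^TH(Yb)$ for every feasible $x$, and $Yb$ is feasible.

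If (4.1) fails, choose $y$ with $Z^THZy=0$ and $w=HZy\ne0$, and let $b=Aw$. Every point $x=w+tZy$ is feasible and satisfies $x^THx=w^THw+2t\|w\|^2$. Letting $t\to-\infty$ shows that (5.1) is unbounded below. □

When these conditions hold, the optimal value of (5.1) is the quadratic form $\frac12b^TY^THYb$. The penalty is large enough precisely when adding $\frac12\rho\|b\|^2$ makes this form nonnegative.
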